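# On the complete set packing and set partitioning polytopes: Chvátal–Gomory closures are harder than the integer hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete set packing and set partitioning polytopes, defined by the binary matrix with $n$ rows and all possible columns, have extended formulations of size $3^n$. We show that the Chvátal–Gomory closures of their linear relaxations are far more complex. The rank 1 closure has extension complexity $2^{\Theta(n^2)}$, and under the Exponential Time Hypothesis testing membership in it takes time $2^{\Omega(n^2)}$. For an absolute constant $c>0$ and all large $n$, every closure of rank $2\le t\le 2^{cn}$ has extension complexity $2^{2^{\Theta(n)}}$. This range of $t$ is best possible up to the value of $c$. For each fixed $t\ge2$, separation over the rank $t$ closure is NP-hard even for set packing problems with logarithmically many rows.

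*Keywords:* Set packing, Set partitioning, Polyhedral combinatorics, Chvátal–Gomory closure, Extension complexity

## 1. Introduction

For a binary matrix $A$ with $n$ rows and $m$ non-zero columns, let $P(A)=\{x\ge 0: Ax\le\mathbb 1\}$ be the linear relaxation of the set packing problem. A *cut* of a rational polytope $Q$ is an inequality $a^Tx\le b$ with integer data such that $a^Tx<b+1$ on $Q$. The points satisfying all cuts form the *Chvátal–Gomory closure* $Q'$. The rank $t$ closure is defined by $Q^{(0)}=Q$ and $Q^{(t)}=(Q^{(t-1)})'$. The *extension complexity* $\mathrm{xc}(Q)$ is the least number of inequalities in a linear description of $Q$ that may use additional variables.

When $A$ has all $2^n-1$ possible columns, the integer hull of $P(A)$ is the complete set packing polytope $CSPP_\le(n)$. The system $Ax=\mathbb 1$ gives the complete set partitioning polytope $CSPP_=(n)$ in the same way. We write $P_n$ for the linear relaxation of either one; all statements about $P_n$ hold for both.

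These polytopes arise in column generation, where a cut needs a coefficient for columns not yet generated. Their rank 1 cuts are a main ingredient of exact algorithms for vehicle routing [14,19]. Pecin et al. [20] found by enumeration the multipliers of all rank 1 facets for $n\le5$. Bulhões et al. [4] characterized the multipliers of rank 1 clique facets and gave seven infinite families of facet-defining multipliers. The natural goal of this line of work is a manageable description of the rank 1 closure, and then of the later ones. The benchmark is $2^{O(n)}$, because dynamic programming [23] describes the integer hull itself within that size.

Membership in the rank 1 closure is hard in general [7], for polytopes in the unit cube [5] and for packing polytopes [8]; see [16] for $\{0,\frac12\}$-cuts. Such NP-hardness results do not exclude descriptions or algorithms of size $2^{O(n)}$. The best lower bound on $\mathrm{xc}(P_n^{(t)})$ that we know of is $2^{\Omega(n)}$, which already holds for the matching polytope [21]. The compact relaxations of [8,17] lie between the integer hull and $(1+\varepsilon)P(A)^{(t)}$, and need not contain the closure. The closures of $P_n$ reach the integer hull after $O(n4^n)$ rounds by [9], and after $O(4^n)$ rounds by the recent bound of [6].

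This paper shows that the benchmark is missed by the rank 1 closure, and missed by a doubly exponential factor for exponentially many rounds afterwards. For an absolute constant $c>0$ and all large $n$, the picture is as follows.

| Polytope | Extension complexity |
|---|---|
| $P_n$ | at most $2^n+n$ |
| $P_n'$ | $2^{\Theta(n^2)}$ (Theorem 1) |
| $P_n^{(t)}$, for every $2\le t\le 2^{cn}$ | $2^{2^{\Theta(n)}}$ (Theorem 3) |
| integer hull | at most $3^n$ |

First, we collect some basic properties (Section 2). Second, we treat rank 1, where the clique cuts alone are responsible for the lower bound (Section 3). Under the Exponential Time Hypothesis (ETH), enumerating multipliers is an optimal separation method up to a constant factor in the exponent. Finally, we treat all ranks from 2 to $2^{cn}$ with one construction (Section 4). For fixed $t\ge 2$, it also shows that approximate membership is NP-hard with $O(\log m)$ rows, although the integer program is then solvable in polynomial time.

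Both lower bounds have the same cause. If an inequality is violated by at least $\frac12$ in one closure, then twice that inequality is not a cut of it. The next closure can therefore satisfy all integer liftings of the inequality while missing the fractional ones. The integer liftings alone can encode a hard problem.

## 2. Properties

We regard a column as a set of rows, and a row as a set of columns. A *packing* is a set of columns no two of which share a row, and we identify it with its incidence vector. We write $x(S)=\sum_{j\in S}x_j$, and $e_j$ is a unit vector. An inequality $a^Tx\le b$ has *slack* $b-a^Tx$ at $x$. Lemmas 1 to 5 are known or standard.

**Lemma 1.** *Let $Q,Q_1,Q_2$ be rational polytopes and $t\ge0$.*

*(i) If $F$ is a face of $Q$, then $F^{(t)}=Q^{(t)}\cap F$.*

*(ii) An affine map with integer coefficients that sends $Q_1$ into $Q_2$ also sends $Q_1^{(t)}$ into $Q_2^{(t)}$.*

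**Proof.** For (i), see [22, Section 23.1]. For (ii), a cut of $Q_2$ composed with the map is a cut of $Q_1$; now use induction. □

**Lemma 2.** *For $t\ge1$, the polytope $P(A)^{(t)}$ is described by $x\ge0$ and cuts $a^Tx\le b$ of $P(A)^{(t-1)}$ with $0\le a_j\le b\le m^t$ for all $j$. Also, $P(A)'$ is described by $x\ge 0$ and the cuts*

$$\sum_{S}\lfloor u(S)\rfloor x_S\le\lfloor u^T\mathbb 1\rfloor,\qquad u\in[0,1]^n, \tag{1}$$

*where $S$ ranges over the columns.*

**Proof.** Let $Q=\{x\ge0:Mx\le d\}$ have non-negative integer data, and let $a^Tx\le b$ be a cut of $Q$. By duality there is $u\ge0$, with at most $m$ non-zero entries, such that $u^TM\ge a^T$ and $u^Td<b+1$. Let $v$ be the fractional part of $u$. The cut follows from the system of $Q$ and the cut $\lfloor v^TM\rfloor x\le\lfloor v^Td\rfloor$, whose right-hand side is at most $m\|d\|_\infty$. This gives (1) and, by induction, $b\le m^t$. Finally, $a_j\le b$ because $e_j$ is a packing. □

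**Lemma 3.** *Both $CSPP_\le(n)$ and $CSPP_=(n)$ have extension complexity at most $3^n$. If $A$ has at most $n$ rows, and its columns are distinct and have at least two ones each, then $P(A)^{(t)}$ is isomorphic to a face of $P_n^{(t)}$.*

**Proof.** Consider the acyclic digraph on the sets of rows, with an arc from $X$ to $X\cup S$ for every non-empty $S$ disjoint from $X$. Then $CSPP_=(n)$ is a linear image of the polytope of unit flows from the empty set to the full set. For $CSPP_\le(n)$, join every node to a new sink. There are at most $3^n$ arcs.

The second claim follows from Lemma 1(i) in the packing case. In the partitioning case, the singleton columns are slack variables, and Lemma 1(ii) allows us to delete them. □

Let $COR(N)=\mathrm{Conv}\{\xi\xi^T:\xi\in\{0,1\}^N\}$, and let $STAB(G)$ be the stable set polytope of a graph $G$. The polar of $Q$ is $Q^\circ=\{a:a^Tx\le1\text{ for all }x\in Q\}$. Extension complexity does not increase under affine images or intersections with affine subspaces. Linear programming duality gives $\mathrm{xc}(Q^\circ)\le \mathrm{xc}(Q)+1$.

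**Lemma 4.** *We have $\mathrm{xc}(COR(N))\ge1.5^N$. Moreover, there is a 3-colorable graph $G$, with maximum degree at most 3 and $N^{O(1)}$ vertices, such that $\mathrm{xc}(STAB(G))\ge1.5^N$.*

**Proof.** The first bound is due to Kaibel and Weltge [15]. Fiorini et al. [10] give a graph $G_0$ with $O(N^2)$ vertices such that a face of $STAB(G_0)$ projects onto $COR(N)$.

Replace each vertex $v$ of degree $d$ by a path $v_1v_1'\dots v_dv_d'$, and attach its $d$ edges to $v_1,\dots,v_d$, one to each. Call the new graph $G$. The face of $STAB(G)$ on which the inequalities of all path edges are tight projects onto $STAB(G_0)$. Give color 3 to the primed vertices, and colors 1 and 2 to the ends of each original edge. □

The next lemma is a form of a result of Alon [1]. We include an explicit construction.

**Lemma 5.** *In a graph with $N\ge2$ vertices and maximum degree at most 5, one can find in polynomial time $O(\log N)$ stable sets such that any two non-adjacent vertices lie together in one of them, and at most 26 of them cover all vertices.*

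**Proof.** Color the graph greedily with 26 colors so that vertices at distance at most 2 get different colors, and take the color classes. The edges between two classes $X,X'$ form a matching. Number the components of the subgraph induced by $X\cup X'$ in binary. For each digit position and each $i\in\{0,1\}$, take the set of vertices of $X$ with digit $i$ and vertices of $X'$ with digit $1-i$. □

## 3. The rank 1 closure

### 3.1. Clique cuts and threshold functions

**Definition 1.** A *threshold function* on a finite set $U$ is given by weights $\omega\in\mathbb R^U_{\ge0}$ and a number $0<\theta\le\omega(U)$. Its value $f(X)$ at $X\subseteq U$ is 1 if $\omega(X)\ge\theta$, and 0 otherwise. For a family $\mathcal X$ of non-empty proper subsets of $U$, let $\Pi(\mathcal X)$ be the convex hull of the vectors $(f(X))_{X\in\mathcal X}$.

**Lemma 6.** *There is a matrix $A$ with $n=|U|+2$ rows and $2|\mathcal X|+3$ distinct columns, each with at least two ones, such that:*

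*(i) $\Pi(\mathcal X)$ is isomorphic to a face of the polar of $P(A)'$;*

*(ii) given an integer inequality $w^Tf\le k$, one can compute in polynomial time a point that lies in $P(A)'$ iff the inequality is valid for $\Pi(\mathcal X)$.*

**Proof.** The rows are $U\cup\{g,g'\}$. The columns are $C_X=X\cup\{g\}$ and its complement $\bar C_X$, for $X\in\mathcal X$, together with
$$T_1=\{g,g'\},\qquad T_2=U\cup\{g\},\qquad T_3=U\cup\{g'\}.$$
Let $z$ be the average of the $|\mathcal X|+3$ packings $\{C_X,\bar C_X\}$ and $\{T_j\}$. Every coordinate of $z$ equals $1/(|\mathcal X|+3)$.

Consider a non-zero cut (1), with right-hand side $b$, that is tight at $z$. It is tight at each of these packings. Every row lies in exactly two of the $T_j$, so
$$3b\le u(T_1)+u(T_2)+u(T_3)=2u^T\mathbb 1<2b+2.$$
Hence $b=1$. The coefficient of $C_X$ is $f(X)$, where $f$ has weights $u|_U$ and threshold $1-u_g$. This threshold lies in $(0,u(U)]$, because $u(T_2),u(T_3)\ge1$ and $u^T\mathbb 1<2$. The cut is therefore the clique inequality

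$$x_{T_1}+x_{T_2}+x_{T_3}+\sum_{X\in\mathcal X}\big(f(X)x_{C_X}+(1-f(X))x_{\bar C_X}\big)\le1. \tag{2}$$

Conversely, let $f$ be a threshold function. We may assume that $\omega(U)=\frac12$ and, lowering $\theta$ slightly, that no set has weight $\theta$. Put $u|_U=\omega$, $u_g=1-\theta$ and $u_{g'}=\frac12+\theta$. Then $u^T\mathbb 1=2$, the columns with coefficient 1 in (2) have weight greater than 1, and the others have weight less than 1. Multiplying $u$ by a number slightly below 1 gives (2).

Since $z>0$, the face $\{a:a^Tz=1\}$ of the polar is the convex hull of the coefficient vectors of (2). This proves (i).

For (ii), take
$$x=z+\varepsilon\Big(\sum_Xw_Xe_{C_X}-ke_{T_1}\Big),\qquad \varepsilon^{-1}=n(|\mathcal X|+3)(\|w\|_1+|k|+1).$$
Then $x\ge0$. A cut (1) that is not tight at $z$ has slack at least $1/(|\mathcal X|+3)$ there and coefficients at most $n$, so $x$ satisfies it. Finally, $x$ satisfies (2) iff $w^Tf\le k$. □

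### 3.2. Size and separation

We now store $L$ bits in a single multiplier and read them with a superincreasing sequence of weights, a classical device of threshold logic [18]. Hardness in terms of the dimension is known for halfspace problems on general point sets [11]. Here the points must be binary.

**Lemma 7.** *For all $h,L\ge1$, there are $U$ and $\mathcal X$, with $|U|=2h+4L+3$ and $2|\mathcal X|+3\le12h^24^L$, such that a face of $\Pi(\mathcal X)$ projects onto $COR(hL)$.*

**Proof.** Let $U$ be the disjoint union of $D=\{d_0,d_1,d_2\}$, $R=\{r_1,\dots,r_{2L}\}$ and
$$O=\{s_1,\dots,s_{2L},\,p_1,\dots,p_h,\,q_1,\dots,q_h\}.$$
For $J\subseteq O$ and $K\subseteq D\cup R$, write $f[J\mid K]=f((O\setminus J)\cup K)$. This value is 1 iff $\omega(K)-\omega(J)\ge\theta'$, where $\theta'=\theta-\omega(O)$. Consider the conditions

$$f[\emptyset\mid\emptyset]=0,\quad f[\emptyset\mid d_0]=1,\quad f[s_l\mid r_l]=1,\quad f[s_l\mid r_1,\dots,r_{l-1},D]=0\quad(1\le l\le2L). \tag{3}$$

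For $1\le i,j\le h$, $Y\subseteq\{r_1,\dots,r_L\}$ and $Z\subseteq\{r_{L+1},\dots,r_{2L}\}$, define

$$\begin{aligned}
\Delta_i(Y)&=f[p_i\mid Y,d_0,d_1]-f[p_i\mid Y,d_0],\\
\Delta'_j(Z)&=f[q_j\mid Z,d_2]-f[q_j\mid Z],\\
\Delta_{ij}(Y,Z)&=f[p_i,q_j\mid Y,Z,D]-f[p_i,q_j\mid Y,Z].
\end{aligned}$$

These differences are 0 or 1. Let $\mathcal X$ consist of all the sets at which $f$ has just been evaluated. Then $|\mathcal X|\le2+4L+4h2^L+2h^24^L$, which gives the stated bound.

Conditions (3) define a face $F_1$ of $\Pi(\mathcal X)$. Consider a threshold function on $F_1$. It has $0<\theta'\le\omega(d_0)$ and $\omega(r_l)>\omega(r_1)+\dots+\omega(r_{l-1})+\omega(D)$. So the weights of distinct subsets of $R$ differ by more than $\omega(D)$. Each of the equations $\Delta_i(Y)=1$, $\Delta'_j(Z)=1$ and $\Delta_{ij}(Y,Z)=1$ confines the weight of its subset of $R$ to an interval of length at most $\omega(D)$. For fixed $i,j$, each therefore has at most one solution.

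Suppose that $\Delta_i(Y)=\Delta_j'(Z)=1$, and put $\delta=\omega(Y)-\omega(p_i)$ and $\delta'=\omega(Z)-\omega(q_j)$. Then $\delta<\theta'-\omega(d_0)\le0$ and $\delta'<\theta'$, so $\delta+\delta'<\theta'$. Also $\delta+\delta'+\omega(D)\ge2\theta'>\theta'$. Hence $\Delta_{ij}(Y,Z)=1$.

Call $Z$ the *shift* of $Y$ if $Z=\{r_{L+l}:r_l\in Y\}$. By the above, the equations

$$\sum_Y\Delta_i(Y)=\sum_Z\Delta_i'(Z)=1,\qquad \Delta_{ii}(Y,Z)=0\ \text{ unless $Z$ is the shift of $Y$}, \tag{4}$$

for $1\le i\le h$, define a face $F_2$ of $F_1$. A vertex of $F_2$ determines sets $Y_1,\dots,Y_h$, with shifts $Z_1,\dots,Z_h$, such that $\Delta_{ij}(Y,Z)=1$ iff $(Y,Z)=(Y_i,Z_j)$. Let $\xi_{il}$ indicate whether $r_l\in Y_i$. Then
$$\sum_{Y\ni r_l}\ \sum_{Z\ni r_{L+l'}}\Delta_{ij}(Y,Z)=\xi_{il}\,\xi_{jl'}.$$
The left-hand sides define a linear map from $F_2$ into $COR(hL)$.

It remains to realize every choice of $Y_1,\dots,Y_h$. Take $\theta'=1$, weight 1 on each element of $D$, and
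$$\omega(r_l)=2^{l+1},\quad\omega(s_l)=2^{l+1}-1,\quad\omega(p_i)=\omega(Y_i)+1,\quad\omega(q_j)=\omega(Z_j).$$
These weights satisfy (3) and $\Delta_i(Y_i)=\Delta'_j(Z_j)=1$, and hence (4). □

**Theorem 1.** *For large $n$ and $n^3\le m<2^n$, the maximum of $\mathrm{xc}(P(A)')$ over the matrices with $n$ rows and at most $m$ columns is $m^{\Theta(n)}$. Moreover, $\mathrm{xc}(P_n')=2^{\Theta(n^2)}$.*

**Proof.** The cut (1) is determined by the position of $u$ relative to the $O(mn)$ hyperplanes $u(S)=j$ and $u^T\mathbb 1=j$, with $0\le j\le n$. This arrangement has $(mn)^{O(n)}$ faces, which gives the upper bounds.

For the lower bounds, take $h=\lfloor n/4\rfloor$ and $L=\lfloor(\log_2m)/10\rfloor$ in Lemmas 6 and 7. The matrix has at most $0.9n+5\le n$ rows, to which we may add zero rows, and at most $n^2m^{1/5}\le m$ columns. By Lemma 4, $\mathrm{xc}(P(A)')\ge1.5^{hL}-1$. For $P_n'$, take $m=2^n-1$ and use Lemma 3. □

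Enumerating the arrangement separates over $P_n'$ in time $2^{O(n^2)}$ times a polynomial in the input size. The next theorem gives a matching lower bound.

**Theorem 2.** *If ETH holds, there is $c'>0$ such that membership in $P_n'$ cannot be decided in time $O(2^{c'n^2})$, even for points whose coordinates have $O(n)$ bits.*

**Proof.** Under ETH there is $c_0>0$ such that the stability number of an $N$-vertex graph cannot be computed in time $O(2^{c_0N})$ [13]. This number is the maximum of $\sum_v\xi_v-\sum_{uv\in E}\xi_u\xi_v$ over binary vectors, which is a linear function on $COR(N)$.

Add isolated vertices so that $N=h^2$, and take $L=h$, so that $n=6h+5$. Pull the objective back to $\Pi(\mathcal X)$. Subtract a large multiple of the total slack in (4), and then a larger multiple of the total slack in (3). On threshold functions, all these quantities are integers of absolute value $2^{O(n)}$. So penalties of size $2^{O(n)}$ force the maximum onto $F_2$.

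By Lemmas 6(ii) and 3, the stability number is now found with at most $N$ membership tests in $P_n'$. Each test point is built in time $2^{O(n)}$, and $n^2=O(N)$. □

## 4. Higher rank closures

Fix $t\ge2$. We first build an inequality that becomes valid exactly in round $t$, using only $O(\log t)$ rows. We then attach a graph so that the liftings given by its stable sets become valid in the same round.

### 4.1. An inequality of prescribed rank

Two known ideas enter the next proof: large coefficients force large rank (see, e.g., [2]), and large coefficients can be derived one digit at a time [9]. What we need in addition is control of the violation in one prescribed round.

**Lemma 8.** *There is a binary matrix $B$ with $O(\log t)$ rows and $O(t^2)$ columns, all covered by $O(1)$ rows, with the following property. There are a row $H$, a column $q\notin H$, a set $\mathcal Z_0$ of packings that meet $H$, and an integer inequality $\alpha^Ty\le\beta$, tight on $\mathcal Z_0$, with $\alpha\ge0$ and $\alpha_q=1$, such that*
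$$\max\{\alpha^Ty:y\in P(B)^{(t-1)}\}=\beta+\eta,\qquad \tfrac18\le\eta<1.$$
*The maximum is attained at a point $y^*$ such that $y^*-\eta e_q$ is in the affine hull of $\mathcal Z_0$.*

**Proof.** Let $T=20t^2$. The columns are $o_1,\dots,o_T,h_1,\dots,h_T$, and terms with an index outside $1,\dots,T$ are omitted throughout. Let $\Gamma$ be the graph on the columns with edges
$$h_jo_j,\quad h_jo_{j+1},\quad h_jo_{j+3},\quad o_jo_{j+2}.$$
Its maximum degree is 5. The rows of $B$ are $H=\{h_1,\dots,h_T\}$ and the stable sets of $\Gamma$ given by Lemma 5. Two columns share a row iff they are non-adjacent in $\Gamma$. In particular, $\sigma_j=\{h_j,o_j\}$ and $\pi_j=\{h_j,o_{j+1},o_{j+3}\}$ are packings.

Define linear functions by
$$\zeta_j(y)=y(o_j)-y(h_j),\qquad \varphi_j=\zeta_j+\varphi_{j-1}+\varphi_{j-3}.$$
Then $\varphi_j(\sigma_i)=0$ for all $i$, $\varphi_j(\pi_i)=0$ for $i\ne j$, and $\varphi_j(\pi_j)=-1$. Comparing coordinates shows that every $y$ satisfies

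$$y=\sum_{j=1}^T\Big(\big(\varphi_j(y)+y(h_j)\big)\,\sigma_j-\varphi_j(y)\,\pi_j\Big). \tag{5}$$

When $y(H)=1$, this is an affine combination. So the $2T$ packings form an affine basis of the hyperplane $y(H)=1$. Let $F$ be the face $y(H)=1$ of $P(B)$, and let $\eta_j$ be the maximum of $\varphi_j$ on $F^{(t-1)}$.

*The value $\eta_T$ is at least 1.* Otherwise $\varphi_T\le0$ is valid for $F^{(t)}$, and defines a facet of it. By Lemmas 1(i) and 2, this facet is also defined by an integer inequality $a^Ty\le b$ with $\|a\|_\infty\le(2T)^t\le2^{6t^2}$. On the hyperplane we have $a^Ty-b=s\varphi_T(y)$, where $s\ge1$ is the slack at $\pi_T$. The coefficient of $y(o_1)$ in $\varphi_j$ is 1 for $j\le3$, is non-decreasing in $j$, and at least doubles when $j$ increases by 3. Hence $a(o_1)\ge2^{T/3-1}>2^{6t^2}$, a contradiction.

*The values $\eta_j$ cannot jump.* Let $H_j$ consist of the columns of $H$ not adjacent to $o_j$. On $P(B)$ we have $y(o_j)+y(H_j)<2$, since $y(o_j)=1$ forces $y(H_j)=0$. So $y(o_j)+y(H_j)\le1$ is a cut, and on $F'$ it reads $y(o_j)\le y(h_j)+y(h_{j-1})+y(h_{j-3})$. It follows that, on $F'$,
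$$3\zeta_j+\zeta_{j-1}+\zeta_{j-3}\le\big(y(o_j)+y(o_{j-1})\big)+\big(y(o_j)+y(o_{j-3})\big)\le2.$$
Expanding one copy each of $\varphi_{j-1}$ and $\varphi_{j-3}$ in the recurrence for $3\varphi_j$ gives
$$3\varphi_j=2\varphi_{j-1}+\varphi_{j-2}+2\varphi_{j-3}+2\varphi_{j-4}+\varphi_{j-6}+(3\zeta_j+\zeta_{j-1}+\zeta_{j-3}).$$
Since $t\ge2$, we have $F^{(t-1)}\subseteq F'$. Thus, if $\eta_i<\frac18$ for all $i<j$, then $3\eta_j<8\cdot\frac18+2$, that is, $\eta_j<1$.

Let $J$ be the least index with $\eta_J\ge\frac18$. Put $\eta=\eta_J<1$ and $q=o_J$, and let $y^*\in F^{(t-1)}$ attain $\eta_J$. Let $\mathcal Z_0$ consist of all $\sigma_j$ and all $\pi_j$ with $j\ne J$. Since $\varphi_J(y^*-\eta e_q)=0$, formula (5) places $y^*-\eta e_q$ in the affine hull of $\mathcal Z_0$.

Finally, set $\alpha^Ty=\varphi_J(y)+\beta\,y(H)$. For a large enough integer $\beta$, we have $\alpha\ge0$, and every vertex of $P(B)^{(t-1)}$ that maximizes $\alpha^Ty$ has $y(H)=1$. □

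### 4.2. Lifting by stable sets

Let $\mu$ be the largest integer with $\mu\eta<1$. Then

$$1\le\mu\le7,\qquad \tfrac12\le\mu\eta<1. \tag{6}$$

Let $G=(V,E)$ be a graph with at least two vertices and maximum degree at most 3, with a proper coloring $V=V_1\cup V_2\cup V_3$.

**Definition 2.** The matrix $A=A(t,G)$ has the following columns:

- the columns of $B$ other than $q$;
- the vertices of $G$;
- columns $p_1,\dots,p_{\mu+3}$, of which $p_4,\dots,p_{\mu+3}$ are called the *copies* of $q$;
- a *link* $\ell_{ij}=\ell_{ji}$ for each pair $1\le i<j\le\mu+3$ with $i\le3$.

Put $Y_i=V_i\cup\{p_i\}$ for $i\le3$, $Y_i=\{p_i\}$ for $i\ge4$, and $Y=\bigcup_iY_i$. Let $L$ be the set of links, and $L_i$ the set of links that do not have $i$ as an index. The rows of $A$ are:

- (a) $(\rho\setminus\{q\})\cup L$, for each row $\rho$ of $B$;
- (b) $(\rho\setminus\{q\})\cup Y_i\cup L_i$, for each row $\rho$ of $B$ that contains $q$ and each $i\ge4$;
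- (c) $H\cup Y_i\cup L_i$, for $i\le3$;
- (d) $Y_i\cup\{p_j\}$, for $i\le3$ and all $j$;
- (e) the stable sets of $G$ given by Lemma 5.

There are $O(\log t+\log|V|)$ rows and $|V|+O(t^2)$ columns. The columns split into $O(1)$ groups, each contained in a row, so every packing has $O(1)$ columns.

We may also assume that the columns are distinct and have at least two ones. Indeed, add each group twice as a row. Then number the columns of each group in binary and, for each digit position, add the row of those with digit 1. These $O(\log t+\log|V|)$ rows are redundant.

Write $P=P(A)$. For a vector $y$ indexed by the columns of $B$, let $\hat y$ be obtained by giving every copy the value $y_q$, and all other new columns the value 0. This map sends $P(B)$ into $P$, so $\hat y^*\in P^{(t-1)}$ by Lemma 1(ii).

In the other direction, put $\tau=x(L)$, and note that $0\le\tau\le1$ on $P$. For $i\ge4$, let $x^i$ be the vector indexed by the columns of $B$ that agrees with $x$ outside $q$ and has
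$$x^i_q=x(Y_i)+x(L_i)-\tau.$$
This coordinate may be negative. The next lemma transfers inequalities from $B$ to $A$ without losing a round.

**Lemma 9.** *Let $s\ge0$, $i\ge4$ and $a\ge0$. If $a^Ty\le b$ is valid for $P(B)^{(s)}$, then $a^Tx^i\le b(1-\tau)$ is valid for $P^{(s)}$.*

**Proof.** Let $\mathcal S_0$ consist of the inequalities $y(\rho)\le1$ and $y(\rho\setminus\{q\})\le1$, for the rows $\rho$ of $B$. For $s\ge1$, let $\mathcal S_s$ consist of the cuts of $P(B)^{(s-1)}$ with non-negative coefficients. Together with $y\ge0$, finitely many members of $\mathcal S_s$ describe $P(B)^{(s)}$. Also, $\mathcal S_s$ is closed under replacing the coefficient of $q$ by 0.

By duality, some non-negative combination $\bar a^Ty\le\bar b$ of members of $\mathcal S_s$ has $\bar a\ge a$ and $\bar b\le b$. By the closure property we may take $\bar a_q=a_q$. The other coordinates of $x^i$ are non-negative, and so is $1-\tau$. For each $s$, it therefore suffices to prove the claim for the members of $\mathcal S_s$.

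For $s=0$, the claim is given by rows (a) and (b). Let $s\ge1$ and let $a^Ty\le b$ belong to $\mathcal S_s$. For some $0\le\theta<1$, the inequality $a^Ty\le b+\theta$ is valid for $P(B)^{(s-1)}$. By induction, on $P^{(s-1)}$,
$$a^Tx^i+b\tau\le b+\theta(1-\tau)<b+1.$$
The left-hand side has integer coefficients, so it is at most $b$ on $P^{(s)}$. □

Let $\mathcal Z$ consist of the packings $\hat\nu$, for $\nu\in\mathcal Z_0$, and the packings $\{\ell_{ij},p_i\}$ and $\{\ell_{ij},p_j\}$, for all links. For a stable set $I$ of $G$, define the integer affine function

$$\Psi_I(x)=\sum_{i\ge4}\big(\alpha^Tx^i-\beta(1-\tau)\big)+\sum_{i\le3}\big(x(H)+x(Y_i)+x(L_i)-1\big)+\tau-x(V\setminus I).$$

Its coefficient is 1 on $p_1$ and on $I$, and 0 on $V\setminus I$. Its constant term is $-(\mu\beta+3)$.

**Lemma 10.** *For every stable set $I$ of $G$, the inequality $\Psi_I\le0$ is valid for $P^{(t)}$ and tight on $\mathcal Z$.*

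**Proof.** At $\hat\nu$, with $\nu\in\mathcal Z_0$, every summand of $\Psi_I$ is zero. Now let $x\in P$ have $\tau=1$. By rows (a), $x$ vanishes on the columns inherited from $B$. Each link lies in all but two of the sets $L_i$, so

$$\Psi_I(x)=\sum_{i=1}^{\mu+3}\big(x(Y_i)+x(L_i)-1\big)+1-x(V\setminus I)=x(Y)-1-x(V\setminus I). \tag{7}$$

This proves tightness at the remaining packings of $\mathcal Z$. Rows (b) and (c) also show that $x(Y)\le2$ when $\tau=1$. Hence
$$\Phi=\{x\in P:\tau=1,\ x(V\setminus I)=0,\ x(Y)=2\}$$
is a face of $P$, possibly empty.

By Lemmas 8 and 9 and rows (c), every $x\in P^{(t-1)}$ satisfies
$$\Psi_I(x)\le\mu\eta(1-\tau)+\tau-x(V\setminus I)\le1.$$
By (6) and (7), $\Psi_I(x)=1$ is possible only for $x\in\Phi$.

We claim that no column of $Y$ takes the value 1 on $\Phi$. If a column of $I\cup\{p_1,p_2,p_3\}$ does, rows (d) and (e) force $x(Y)=1$. If a copy $p_i$ does, rows (d) force $x(Y_1\cup Y_2\cup Y_3)=0$, and rows (b) force $x(L_i)=0$. No link joins two copies, so then $x(L_j)=1$ and $x(p_j)=0$ for every other copy $p_j$. Again $x(Y)=1$. Both cases contradict $x(Y)=2$.

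Thus $x_j\le0$ is a cut of $\Phi$ for every $j\in Y$, and $\Phi'=\emptyset$. By Lemma 1(i), $\Phi$ does not meet $P'$, which contains $P^{(t-1)}$. Hence $\Psi_I<1$ on $P^{(t-1)}$, and $\Psi_I\le0$ is a cut of it. □

Let $z$ be the average of the packings in $\mathcal Z$. We now show that, in suitable directions from $z$, no other cut matters.

**Lemma 11.** *There is $\varepsilon_t>0$, depending only on $t$, such that for all $w\in[0,1]^V$ and $0\le k\le|V|$, the point*
$$x(w,k)=z+\frac{\varepsilon_t}{|V|}\Big(\sum_{v\in V}w_ve_v-k\,e_{p_1}\Big)$$
*lies in $P^{(t)}$ iff $w(I)\le k$ for every stable set $I$ of $G$.*

**Proof.** For all $w$ and $k$, Lemma 10 gives

$$\Psi_I(x(w,k))=\frac{\varepsilon_t}{|V|}\big(w(I)-k\big), \tag{8}$$

which proves necessity.

For sufficiency, write $y^*-\eta e_q=\sum_{\nu\in\mathcal Z_0}\theta_\nu\nu$ with $\sum_\nu\theta_\nu=1$. Put $K=\max_\nu|\theta_\nu|$ and $\varepsilon_t=1/((8K+9)|\mathcal Z|)$. Then $x(w,k)\ge0$, because $z(p_1)\ge1/|\mathcal Z|$.

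By Lemma 2, it remains to check each cut $a^Tx\le b$ of $P^{(t-1)}$ with $a\ge0$. Its slacks at the packings of $\mathcal Z$ are non-negative integers. Let $s$ be their sum, so that its slack at $z$ is $s/|\mathcal Z|$. From $a^T\hat y^*<b+1$ we obtain

$$\eta\sum_{i\ge4}a(p_i)<1+Ks. \tag{9}$$

*Case $s\ge1$.* By (9), $a(p_4)\le8(K+1)s$. For $v\in V_i$, the set $\{\ell_{i4},v\}$ is a packing, and $\{\ell_{i4},p_4\}$ belongs to $\mathcal Z$. So
$$a_v\le b-a(\ell_{i4})\le a(p_4)+s\le(8K+9)s.$$
Hence $a^T(x(w,k)-z)\le s/|\mathcal Z|$, and the cut is satisfied.

*Case $s=0$.* For every link we have $a(p_i)=b-a(\ell_{ij})=a(p_j)$. So all $p_i$ have the same coefficient $\lambda$. By (9), $\mu\eta\lambda<1$, and (6) gives $\lambda\in\{0,1\}$.

As in the first case, $a_v\le\lambda$ for all $v\in V$. If $uv\in E$, with $u\in V_i$ and $v\in V_j$, then $\{\ell_{ij},u,v\}$ is a packing, so $a_u+a_v\le\lambda$. Hence the restriction of $a$ to $V$ is $\lambda$ times the incidence vector of a stable set $I$. Therefore
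$$a^Tx(w,k)-b=\frac{\varepsilon_t\lambda}{|V|}\big(w(I)-k\big)\le0.\qquad\square$$

### 4.3. Size and separation

**Theorem 3.** *There are absolute constants $c,c_1,c_2>0$ such that, for all large $n$ and every integer $t$ with $2\le t\le2^{cn}$,*
$$2^{2^{c_1n}}\le \mathrm{xc}\big(P_n^{(t)}\big)\le2^{2^{c_2n}}.$$

**Proof.** By Lemma 2, at most $m+(m^t+1)^{m+1}$ inequalities are needed, where $m<2^n$. This gives the upper bound.

For the lower bound, let $N=\lfloor2^{cn}\rfloor$ and take $G$ from Lemma 4. The matrix $A(t,G)$ has $O(\log t+\log N)$ rows, which is at most $n$ if $c$ is small enough. Let
$$W=\{w\ge0:w(I)\le1\text{ for every stable set $I$ of $G$}\}.$$
If $w\in W$, then $w\in[0,1]^V$, and $x(w,1)\in P^{(t)}$ by Lemma 11. Conversely, let $w\in\mathbb R^V$ satisfy $x(w,1)\in P^{(t)}$. Then $w\ge0$, because $z$ vanishes on $V$, and (8) gives $w\in W$.

So $W$ is isomorphic to the intersection of $P^{(t)}$ with an affine subspace. Since $STAB(G)=W^\circ\cap\mathbb R_{\ge0}^V$, Lemmas 3 and 4 give
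$$\mathrm{xc}\big(P_n^{(t)}\big)\ge \mathrm{xc}(W)\ge1.5^N-|V|-1.\qquad\square$$

**Theorem 4.** *For every fixed $t\ge2$, there is $\delta>0$ such that it is NP-hard to distinguish $x\in P(A)^{(t)}$ from $x\notin(1+\delta)P(A)^{(t)}$. This holds even if $A$ has $m$ columns and $O(\log m)$ rows, and all its packings have $O(1)$ columns. Linear optimization over $P(A)^{(t)}$ is NP-hard, under Turing reductions, for the same matrices.*

**Proof.** There is $\gamma>0$ for which the following is NP-hard [3]: given $k$ and a graph $G$ of maximum degree at most 3, distinguish stability number at most $k$ from stability number at least $k+\gamma|V|$. After discarding components equal to $K_4$, we can 3-color $G$ in polynomial time by Brooks' theorem. We may assume that $0\le k\le|V|$.

For fixed $t$, the data of Lemma 8 are constants, and $y^*$ can be chosen rational. So $A(t,G)$ and $x=x(\mathbb 1,k)$ can be built in polynomial time. In the first case, $x\in P^{(t)}$ by Lemma 11. In the second, (8) gives $\Psi_I(x)\ge\gamma\varepsilon_t$ for some $I$, whereas $\Psi_I\le\delta(\mu\beta+3)$ on $(1+\delta)P^{(t)}$. Any positive $\delta<\gamma\varepsilon_t/(\mu\beta+3)$ will do.

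The last claim follows from the equivalence of optimization and separation [12], since Lemma 2 bounds the encoding length of the facets. □

## 5. Concluding remarks

No choice of multiplier families, even with additional variables, describes the rank 1 closure of $P_n$ with $2^{o(n^2)}$ inequalities. From rank 2 to rank $2^{cn}$, the size needed is doubly exponential. These are worst-case statements about entire closures, and do not limit heuristic separation or cuts on a bounded number of rows.

We have not optimized the constants. The arrangement in the proof of Theorem 1 gives $\mathrm{xc}(P_n')\le2^{(1+o(1))n^2}$, and we do not know whether the constant 1 is attained. We also leave open the largest value of $c$ in Theorem 3.
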